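# A correlation proof of the directional optimality of covariance-matching constrained kriging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covariance-matching constrained kriging is a linear predictor that has the same mean and covariance matrix as its target. Aldworth and Cressie (2003) proved that, among linear predictors with this property, it has the smallest mean-squared prediction error along the eigenvectors of a certain matrix. Their assumptions are a full-rank linear trend, known covariances, and positive definiteness of three matrices. We give a short proof under the same assumptions. In a fixed direction, the error depends on the predictor only through one correlation coefficient, and along an eigenvector their predictor makes that correlation equal to one. The argument also gives the least possible error in every direction, and it shows that the predictor is optimal only along eigenvectors.

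*Keywords:* Cauchy–Schwarz inequality; Constrained kriging; Generalized least squares; Nonlinear functional

## 1. Introduction

Decisions about polluted air or soil often turn on a nonlinear summary of a spatial signal, such as the area over which a limit is exceeded. Kriging does not reproduce the variability of the signal, so a summary computed from kriged values is usually biased. One remedy is to require the predictor to have the same second moments as its target.

Cressie (1993) did this for a scalar target. Aldworth and Cressie (2003) treated a vector of $m$ targets and obtained the *covariance-matching constrained kriging* (CM) predictor. Their main theorem, Proposition 2 of that paper, states that CM is optimal in $m$ specified directions. They differentiate a Lagrangian with respect to a matrix and solve a quadratic matrix equation for the multipliers. They then prove minimality with a matrix lemma and verify the constraints by a further matrix calculation. Theirs is the only earlier proof of the theorem known to us. Hofer and Papritz (2010, 2011) assessed and implemented the predictor.

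Related constraints have been studied in other fields. Louis (1984) and Ghosh (1992) rescale Bayes estimates to restore their variance, and Ghosh and Maiti (1999) use the same product of matrix square roots that appears in CM. Covariance-preserving prediction of factor scores is treated under trace or determinant criteria by Green (1969) and ten Berge et al. (1999). Closest in method to this paper are Freirich et al. (2021) and Jaffe et al. (2025). They compare a constrained estimator with the posterior mean and minimize total squared error by optimal transport. Their criterion differs from the one considered here, and so in general does their solution.

In this paper, we borrow the idea of comparing each competitor with the unconstrained optimum. The unknown trend is handled by the classical orthogonality properties of kriging (e.g., Goldberger, 1962; Stein, 1999), which we derive where they are needed. Once a direction is fixed, no optimization over matrices remains, and the theorem reduces to the fact that a correlation is at most one.

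Section 2 sets out the model, Section 3 states the results, and Section 4 gives conclusions. The appendix opens with the proof of the theorem, which we also number Proposition 2. Propositions 3 and 4 are supplements and play no part in that proof.

## 2. Spatial model

Let $\mathbf Z$ be a vector of $n$ observations, possibly noisy, of a spatial signal $S(\cdot)$. Let $\mathbf S\equiv(S(B_1),\ldots,S(B_m))'$ collect the point values or block averages to be predicted. All that we use is the moment structure

$$E[\mathbf Z]=\mathbf X\boldsymbol\beta,\qquad E[\mathbf S]=\mathbf X_m'\boldsymbol\beta,$$

$$\operatorname{var}[\mathbf Z]=\boldsymbol\Sigma,\qquad \operatorname{var}[\mathbf S]=\boldsymbol\Sigma_m,\qquad \operatorname{cov}[\mathbf Z,\mathbf S]=\mathbf C .$$

Throughout, $\boldsymbol\beta$ is unknown, the matrices are known, $\mathbf X$ has full column rank, and $\boldsymbol\Sigma$ is positive definite (p.d.).

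Put $\mathbf G\equiv(\mathbf X'\boldsymbol\Sigma^{-1}\mathbf X)^{-1}$. The generalized least squares estimator, which has variance $\mathbf G$, and its residual are

$$\hat{\boldsymbol\beta}\equiv\mathbf G\mathbf X'\boldsymbol\Sigma^{-1}\mathbf Z,\qquad \mathbf e\equiv\mathbf Z-\mathbf X\hat{\boldsymbol\beta}. \tag{2.1}$$

The universal kriging predictor is the fitted trend plus the kriged residual:

$$\hat{\mathbf S}_{\rm uk}\equiv\hat{\boldsymbol\mu}+\hat{\boldsymbol\delta},\qquad \hat{\boldsymbol\mu}\equiv\mathbf X_m'\hat{\boldsymbol\beta},\qquad \hat{\boldsymbol\delta}\equiv\mathbf C'\boldsymbol\Sigma^{-1}\mathbf e. \tag{2.2}$$

## 3. Kriging with matched covariances

Call an $n\times m$ matrix $\mathbf A$ *feasible* if $\mathbf A'\mathbf Z$ has the mean of $\mathbf S$ for every $\boldsymbol\beta$ and also has its covariance matrix. That is,

$$\text{(C1):}\quad \mathbf A'\mathbf X=\mathbf X_m',\qquad\qquad \text{(C2):}\quad \mathbf A'\boldsymbol\Sigma\mathbf A=\boldsymbol\Sigma_m .$$

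Under (C1), the mean-squared prediction error (MSPE) matrix is $\mathbf M_A\equiv\operatorname{var}[\mathbf A'\mathbf Z-\mathbf S]$. We say that a feasible matrix is *optimal for* $\mathbf y\in\mathbb R^m$ if it minimizes $\mathbf y'\mathbf M_A\mathbf y$ over all feasible $\mathbf A$. The criterion is motivated by the $\delta$-method: if $\mathbf y$ is the gradient of a smooth function $g$ at $E[\mathbf S]$, then $\mathbf y'\mathbf M_A\mathbf y$ approximates the MSPE of $g(\mathbf A'\mathbf Z)$. The results below concern the criterion itself and are exact.

Following Aldworth and Cressie (2003), define

$$\mathbf P\equiv\boldsymbol\Sigma_m-\operatorname{var}[\hat{\boldsymbol\mu}],\qquad \mathbf Q\equiv\operatorname{var}[\hat{\mathbf S}_{\rm uk}]-\operatorname{var}[\hat{\boldsymbol\mu}].$$

When these are p.d., let $\mathbf P_1$ and $\mathbf Q_1$ be their symmetric p.d. square roots, and put $\mathbf K\equiv\mathbf Q_1^{-1}\mathbf P_1$. Then $\mathbf K'\mathbf Q\mathbf K=\mathbf P$.

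**Definition.** The *CM predictor* is the linear function of $\mathbf Z$ given by

$$\mathbf A_0'\mathbf Z\equiv\hat{\boldsymbol\mu}+\mathbf K'\hat{\boldsymbol\delta}. \tag{3.1}$$

Reading off its coefficients gives Eq. (4.3) of Aldworth and Cressie (2003):

$$\mathbf A_0=\boldsymbol\Sigma^{-1}(\mathbf I-\mathbf X\mathbf G\mathbf X'\boldsymbol\Sigma^{-1})\mathbf C\mathbf K+\boldsymbol\Sigma^{-1}\mathbf X\mathbf G\mathbf X_m. \tag{3.2}$$

Their $m$ directions are $\mathbf V_j\equiv v_j^{-1/2}\mathbf Q_1^{-1/2}\mathbf u_j$. Here $\mathbf u_1,\ldots,\mathbf u_m$ are orthonormal eigenvectors of the p.d. matrix $\mathbf R\equiv\mathbf Q_1^{-1/2}\mathbf P_1\mathbf Q_1^{-1/2}$, with eigenvalues $v_j^2$, where $v_j>0$. Only the following property of these directions matters.

**Proposition 1.** *Let $\mathbf P$ and $\mathbf Q$ be p.d. Then $\mathbf V_1,\ldots,\mathbf V_m$ form a basis of eigenvectors of $\mathbf K$, and every eigenvalue of $\mathbf K$ is positive.*

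**Proof.** Since $\mathbf K=\mathbf Q_1^{-1/2}\mathbf R\mathbf Q_1^{1/2}$, we have $\mathbf K\mathbf V_j=v_j^2\mathbf V_j$. The $\mathbf V_j$ form a basis because the $\mathbf u_j$ do. □

We now state the main theorem. It includes feasibility of $\mathbf A_0$, which is Proposition 3 of Aldworth and Cressie (2003).

**Proposition 2** (Aldworth and Cressie, 2003). *In the model of Section 2, let $\mathbf P$ and $\mathbf Q$ be p.d. Then $\mathbf A_0$ is feasible, and it is optimal for every eigenvector $\mathbf y$ of $\mathbf K$. In particular, it is optimal for $\mathbf y=\mathbf V_1,\ldots,\mathbf V_m$.*

The proof is in the appendix. It shows that every feasible predictor has the form $\hat{\boldsymbol\mu}+\mathbf A'\mathbf e$, and that its MSPE in the direction $\mathbf y$ is a fixed decreasing function of

$$\rho_A(\mathbf y)\equiv\operatorname{corr}[\mathbf y'\mathbf A'\mathbf e,\ \mathbf y'\hat{\boldsymbol\delta}]. \tag{3.3}$$

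For CM and an eigenvector $\mathbf y$, the first variable in (3.3) is a positive multiple of the second.

Aldworth and Cressie word their theorem as the maximization of the Lagrangian

$$f(\mathbf A)\equiv2\mathbf y'\mathbf A'\mathbf C\mathbf y+2\sum_{i}(\mathbf a_i'\mathbf X-\mathbf x_i')\boldsymbol\lambda_{1i}-\sum_{i\le j}\lambda_{2ij}\{\mathbf a_i'\boldsymbol\Sigma\mathbf a_j-(\boldsymbol\Sigma_m)_{ij}\},$$

where $\mathbf a_i$ and $\mathbf x_i$ are the columns of $\mathbf A$ and $\mathbf X_m$. For feasible $\mathbf A$ and any multipliers, $f(\mathbf A)=2\mathbf y'\boldsymbol\Sigma_m\mathbf y-\mathbf y'\mathbf M_A\mathbf y$. Thus Proposition 2 says exactly that $\mathbf A_0$ maximizes $f$ subject to (C1) and (C2). Their wording could also be read as maximization over all $\mathbf A$ at suitable multipliers, so we cover that reading too.

**Proposition 3.** *Under the assumptions of Proposition 2, let $\mathbf y$ be an eigenvector of $\mathbf K$. Then there are multipliers for which $\mathbf A_0$ maximizes $f$ over all $n\times m$ matrices.*

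The correlation argument also settles the remaining directions. Write $\mathbf M_{\rm uk}\equiv\operatorname{var}[\hat{\mathbf S}_{\rm uk}-\mathbf S]$, and let $\|\cdot\|$ denote the Euclidean norm.

**Proposition 4.** *Under the assumptions of Proposition 2, for every $\mathbf y\ne\mathbf 0$,*

$$\min_{\mathbf A\ {\rm feasible}}\mathbf y'\mathbf M_A\mathbf y=\mathbf y'\mathbf M_{\rm uk}\mathbf y+\big(\|\mathbf P_1\mathbf y\|-\|\mathbf Q_1\mathbf y\|\big)^2, \tag{3.4}$$

*and $\mathbf y'\mathbf M_{A_0}\mathbf y$ exceeds this minimum by*

$$2\big\{\|\mathbf P_1\mathbf y\|\,\|\mathbf Q_1\mathbf y\|-(\mathbf P_1\mathbf y)'(\mathbf Q_1\mathbf y)\big\}. \tag{3.5}$$

*Hence $\mathbf A_0$ is optimal for $\mathbf y$ if and only if $\mathbf y$ is an eigenvector of $\mathbf K$.*

Both supplements are proved in the appendix. Adding (3.4) and (3.5) recovers the known formula $\mathbf M_{A_0}=\mathbf M_{\rm uk}+(\mathbf P_1-\mathbf Q_1)^2$; see Hofer and Papritz (2011).

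## 4. Conclusions

The first conclusion is that the directional optimality of CM follows from two covariance identities and the bound $\rho\le1$. The mean constraint fixes the trend part of a linear predictor, and the covariance constraint fixes the variance of its residual part. In a given direction, only the correlation with the kriged residual can then affect the error. No differentiation, multipliers, matrix equation or matrix lemma is needed, and feasibility comes from the same decomposition.

The second conclusion is that, in this model with $\mathbf P$ and $\mathbf Q$ p.d., the restriction to eigenvectors cannot be removed. By Proposition 4, CM is optimal in every direction precisely when $\mathbf K$ is a multiple of the identity, that is, when $\mathbf P$ is proportional to $\mathbf Q$.

## Appendix

**Proof of Proposition 2.** (i) *Two covariances.* Direct from the definitions,

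$$\operatorname{cov}[\mathbf Z,\hat{\boldsymbol\beta}]=\mathbf X\mathbf G=\operatorname{cov}[\mathbf X\hat{\boldsymbol\beta},\hat{\boldsymbol\beta}],\qquad \operatorname{cov}[\mathbf Z,\mathbf S]=\mathbf C=\operatorname{cov}[\mathbf Z,\mathbf C'\boldsymbol\Sigma^{-1}\mathbf Z].$$

Since $\mathbf e=\mathbf Z-\mathbf X\hat{\boldsymbol\beta}$ is linear in $\mathbf Z$, it follows that

$$\operatorname{cov}[\mathbf e,\hat{\boldsymbol\beta}]=\mathbf 0,\qquad \operatorname{cov}[\mathbf e,\mathbf S]=\operatorname{cov}[\mathbf e,\mathbf C'\boldsymbol\Sigma^{-1}(\mathbf X\hat{\boldsymbol\beta}+\mathbf e)]=\operatorname{cov}[\mathbf e,\hat{\boldsymbol\delta}]. \tag{A.1}$$

In particular, $\hat{\boldsymbol\mu}$ is uncorrelated with $\mathbf e$, so $\operatorname{var}[\hat{\boldsymbol\delta}]=\mathbf Q$.

(ii) *The constraints.* If $\mathbf A$ satisfies (C1), then

$$\mathbf A'\mathbf Z=\mathbf A'(\mathbf X\hat{\boldsymbol\beta}+\mathbf e)=\hat{\boldsymbol\mu}+\mathbf A'\mathbf e. \tag{A.2}$$

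The two terms are uncorrelated, so (C2) then holds if and only if $\operatorname{var}[\mathbf A'\mathbf e]=\mathbf P$.

A data vector of the form $\mathbf X\mathbf b$ gives $\hat{\boldsymbol\beta}=\mathbf b$ and $\mathbf e=\mathbf 0$. Hence (3.1) yields $\mathbf A_0'\mathbf X\mathbf b=\mathbf X_m'\mathbf b$ for all $\mathbf b$, which is (C1). Comparing (3.1) with (A.2) now gives $\mathbf A_0'\mathbf e=\mathbf K'\hat{\boldsymbol\delta}$, whose variance is $\mathbf K'\mathbf Q\mathbf K=\mathbf P$. Thus $\mathbf A_0$ is feasible.

(iii) *One correlation.* Let $\mathbf A$ be feasible and $\mathbf y\ne\mathbf 0$. The variables $\mathbf y'\mathbf A'\mathbf e$ and $\mathbf y'\hat{\boldsymbol\delta}$ have positive standard deviations $\|\mathbf P_1\mathbf y\|$ and $\|\mathbf Q_1\mathbf y\|$. By (A.2), the prediction error is $(\hat{\boldsymbol\mu}-\mathbf S)+\mathbf A'\mathbf e$, and by (A.1), $\operatorname{cov}[\mathbf e,\hat{\boldsymbol\mu}-\mathbf S]=-\operatorname{cov}[\mathbf e,\hat{\boldsymbol\delta}]$. Therefore,

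$$\mathbf y'\mathbf M_A\mathbf y=\operatorname{var}[\mathbf y'(\hat{\boldsymbol\mu}-\mathbf S)]+\|\mathbf P_1\mathbf y\|^2-2\,\|\mathbf P_1\mathbf y\|\,\|\mathbf Q_1\mathbf y\|\,\rho_A(\mathbf y). \tag{A.3}$$

On the right, only $\rho_A(\mathbf y)$ depends on $\mathbf A$, and it is at most $1$. If $\mathbf K\mathbf y=\kappa\mathbf y$, then $\kappa>0$ by Proposition 1, and

$$\mathbf y'\mathbf A_0'\mathbf e=(\mathbf K\mathbf y)'\hat{\boldsymbol\delta}=\kappa\,\mathbf y'\hat{\boldsymbol\delta}.$$

So $\rho_{A_0}(\mathbf y)=1$, and $\mathbf A_0$ is optimal for $\mathbf y$. □

**Proof of Proposition 3.** Let $\mathbf K\mathbf y=\kappa\mathbf y$, so that $\kappa>0$, and put $\mathbf w\equiv\mathbf A\mathbf y$ and $\mathbf w_0\equiv\mathbf A_0\mathbf y$. By (3.2), $\boldsymbol\Sigma\mathbf w_0=\kappa\mathbf C\mathbf y+\mathbf X\boldsymbol\ell$ for some vector $\boldsymbol\ell$. Take the multipliers found by Aldworth and Cressie, which in this notation are

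$$\boldsymbol\lambda_{1i}=y_i\boldsymbol\ell/\kappa,\qquad \lambda_{2ii}=y_i^2/\kappa,\qquad \lambda_{2ij}=2y_iy_j/\kappa\quad(i<j).$$

Apart from terms free of $\mathbf A$, the quantity $\kappa f(\mathbf A)$ equals

$$2\mathbf w'(\kappa\mathbf C\mathbf y+\mathbf X\boldsymbol\ell)-\mathbf w'\boldsymbol\Sigma\mathbf w=\mathbf w_0'\boldsymbol\Sigma\mathbf w_0-(\mathbf w-\mathbf w_0)'\boldsymbol\Sigma(\mathbf w-\mathbf w_0),$$

which is maximized at $\mathbf A=\mathbf A_0$. □

**Proof of Proposition 4.** Put $t\equiv\|\mathbf P_1\mathbf y\|/\|\mathbf Q_1\mathbf y\|>0$. The vectors $\mathbf P_1\mathbf y$ and $t\mathbf Q_1\mathbf y$ have equal length, so some orthogonal matrix $\mathbf O$ maps the first to the second. Then $\tilde{\mathbf K}\equiv\mathbf Q_1^{-1}\mathbf O\mathbf P_1$ satisfies

$$\tilde{\mathbf K}'\mathbf Q\tilde{\mathbf K}=\mathbf P,\qquad \tilde{\mathbf K}\mathbf y=t\mathbf y.$$

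These are the only properties of $\mathbf K$ used in steps (ii) and (iii) above. Hence the predictor $\hat{\boldsymbol\mu}+\tilde{\mathbf K}'\hat{\boldsymbol\delta}$ is feasible and has correlation $1$ in (3.3). The minimum is therefore (A.3) with $\rho_A(\mathbf y)=1$. By (A.1) again,

$$\mathbf y'\mathbf M_{\rm uk}\mathbf y=\operatorname{var}[\mathbf y'(\hat{\boldsymbol\mu}-\mathbf S)+\mathbf y'\hat{\boldsymbol\delta}]=\operatorname{var}[\mathbf y'(\hat{\boldsymbol\mu}-\mathbf S)]-\|\mathbf Q_1\mathbf y\|^2,$$

and (3.4) follows.

For CM, $\operatorname{cov}[\mathbf y'\mathbf A_0'\mathbf e,\mathbf y'\hat{\boldsymbol\delta}]=\mathbf y'\mathbf K'\mathbf Q\mathbf y=(\mathbf P_1\mathbf y)'(\mathbf Q_1\mathbf y)$, so (A.3) gives (3.5). By the equality case of the Cauchy–Schwarz inequality, (3.5) vanishes exactly when $\mathbf P_1\mathbf y=\kappa\mathbf Q_1\mathbf y$ for some $\kappa>0$. By Proposition 1, this holds exactly when $\mathbf y$ is an eigenvector of $\mathbf K$. □
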